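# WHY DO THE ANCHOR ENTRIES DETERMINE THE BM GAUGE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bhattacharya–Mesner (BM) decomposition writes a third-order tensor as a sum of products of three matrices. The gauge theorem of Anonymous (2027) determines when two entrywise-nonzero decompositions have the same terms, identifies the group relating them, and supplies a unique normal form. We give a shorter proof of the full theorem. The anchor entries of a decomposition form an element of the scaling group, and a scaling acts on this element by multiplication. This one identity gives freeness of the action together with existence and uniqueness of the normal form. Three substitutions then show that the terms determine the normal form. We also derive the other three theorems of that paper. For separable templates, one orbit count replaces two separate arguments and gives the dimension of the ambiguity family without any rank hypothesis.

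## 1 INTRODUCTION

The factors of a tensor model can be compared or interpreted only after their redundant rescalings are understood. For the BM decomposition (Mesner & Bhattacharya, 1990; Tian et al., 2025),

$$X_{ijk}=\sum_{t=1}^r A_{itk}B_{ijt}C_{tjk}, \tag{1}$$

these rescalings are classified by Theorem 2 of Anonymous (2027), which we call the source paper. We take this as its main theorem, since the identifiability, stability and ambiguity results there are all formulated with the group and coordinates it provides.

The original proof consists of four computations. It solves the functional equation $U_{ik}V_{ij}W_{jk}=1$ by separating variables, finds the kernel of the scaling action, checks a proposed normalizing scaling, and finds all scalings that preserve the normalization.

We replace the last three computations by one identity, $\alpha(h\theta)=h\,\alpha(\theta)$, where $\alpha$ reads off the anchor entries. Normalizing first also removes the functional equation, because normalized factors can be read from three faces of their product. The same substitutions give the rank-one recovery formulas, which the source derives separately. The complete proof is Appendix A, and it uses no outside result.

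Section 2 states the main theorem. Sections 3–5 derive Theorems 3, 7 and 9 of the source, using only the constant-rank theorem in addition. Its perturbation bounds, worked examples and experiments are not revisited.

## 2 BM FACTORS AND THEIR SYMMETRIES

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and positive integers $m,p,n,r$. Let $\Theta_r$ be the set of triples

$$\theta=(A,B,C)\in\mathbb F^{m\times r\times n}\times\mathbb F^{m\times p\times r}\times\mathbb F^{r\times p\times n}$$

with no zero entry. Let $\Phi_r(\theta)$ be the tensor (1). Its *components* are $T_t(i,j,k)=A_{itk}B_{ijt}C_{tjk}$. Dimensions and ranks are taken over $\mathbb F$.

### 2.1 GAUGE ORBITS AND NORMAL FORMS

A *scaling*, with nonzero parameters $s_{it},q_{jt},u_{kt}$, is the map

$$A_{itk}\mapsto s_{it}u_{kt}A_{itk},\qquad B_{ijt}\mapsto \frac{q_{jt}}{s_{it}}B_{ijt},\qquad C_{tjk}\mapsto \frac{C_{tjk}}{q_{jt}u_{kt}}. \tag{2}$$

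A triple is *normalized* if its *anchor entries* equal one:

$$A_{it1}=A_{1tk}=B_{1jt}=1\qquad\text{for all } i,j,k,t. \tag{3}$$

**Definition 1.** *The gauge group $\mathscr G_r$ is the group of transformations of $\Theta_r$ generated by scalings and permutations of the label $t$. A triple $\theta$ is locally essentially unique if its orbit has a neighborhood in which every triple with tensor $\Phi_r(\theta)$ belongs to that orbit. It is globally essentially unique if $\Theta_r$ is such a neighborhood.*

**Theorem 2** (Anonymous, 2027, Theorem 2).

*(a) Two triples in $\Theta_r$ have the same ordered components exactly when a scaling takes one to the other.*

*(b) $\mathscr G_r\cong(\mathbb F^\times)^{r(m+p+n-1)}\rtimes S_r$.*

*(c) Each scaling orbit contains exactly one normalized triple.*

*(d) The gauge dimension $g$ and the number $d$ of free normalized coordinates are*

$$g=r(m+p+n-1),\qquad d=r(mn+mp+pn-m-p-n+1).$$

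*Proof sketch.* Consider one term $a_{ik}b_{ij}c_{jk}$, and take $s_1=1$ without loss of generality. A scaling multiplies $a_{i1}/a_{11}$, $b_{1j}$ and $a_{1k}$ by its own parameters $s_i$, $q_j$ and $u_k$. The action is therefore free, and exactly one scaling normalizes the term. After normalization, the faces $i=1$, $k=1$ and $j=1$ reveal $c$, $b$ and $a$ in turn. Appendix A has every step. □

Write $Z\cong(\mathbb F^\times)^d$ for the set of normalized triples and $F$ for the restriction of $\Phi_r$ to $Z$. The *normal form* of $\theta$ is the point $z\in Z$ in its scaling orbit.

## 3 LOCAL IDENTIFIABILITY IN NORMAL COORDINATES

Passing to normal forms turns local essential uniqueness into a question about isolated solutions.

**Theorem 3** (Anonymous, 2027, Theorem 3). *Let $z$ be the normal form of $\theta$. Then $\operatorname{rank}DF(z)=d$ if and only if $\ker D\Phi_r(\theta)$ is the tangent space of the gauge orbit. This condition is sufficient for local essential uniqueness of $\theta$. It is also necessary if $F$ has constant rank near $z$.*

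*Proof sketch.* The anchors and the normal form are global coordinates on $\Theta_r$, and $\Phi_r$ depends only on the normal form. At constant rank, the fiber of $F$ through $z$ has dimension $d-\operatorname{rank}DF(z)$. The details are in Appendix B. □

## 4 EXACT AMBIGUITIES FROM SEPARABLE TEMPLATES

The matrices $A_{\cdot t\cdot}$ are the *templates* in mode $A$. Their ratios are *separable* if

$$A_{itk}=A_{i1k}\,\rho_{it}\,\sigma_{kt},\qquad \rho_{i1}=\sigma_{k1}=1. \tag{4}$$

In that case define $P_j\in\mathbb F^{m\times r}$ and $Q_j\in\mathbb F^{n\times r}$ by

$$(P_j)_{it}=\rho_{it}B_{ijt},\qquad (Q_j)_{kt}=\sigma_{kt}C_{tjk},$$

so that $X_{ijk}=A_{i1k}(P_jQ_j^\top)_{ik}$. The *mixing family* of $\theta$ is obtained by keeping $A,\rho,\sigma$ fixed and replacing

$$(P_j,Q_j)\quad\text{by}\quad(P_jS_j,\;Q_jS_j^{-\top}), \tag{5}$$

for independent matrices $S_1,\dots,S_p$ near the identity. Every member represents $X$. Since $S_r$ is finite, the dimension of this family modulo $\mathscr G_r$ is the dimension of its set of normal forms.

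**Theorem 4.** *Let $r\ge2$ and let $\theta\in\Theta_r$ satisfy (4). Modulo $\mathscr G_r$, the mixing family has dimension*

$$\delta=\sum_{j=1}^p\Big[r(r-1)-(r-\operatorname{rank}P_j)(r-\operatorname{rank}Q_j)\Big]\;\ge\;p(r-1). \tag{6}$$

*In particular, $\theta$ is not locally essentially unique. The same statements hold in modes $B$ and $C$, with $n$ and $m$ slices respectively in place of $p$. If $\theta$ is real and positive, the real family can be taken positive.*

*Proof sketch.* Normalization makes all templates equal and turns the first row of each $P_j$ into a row of ones. The mixings that preserve normalization are then the invertible matrices with unit column sums, a group of dimension $r(r-1)$. Subtracting the dimension of the stabilizer gives (6). Appendix C carries out the count. □

When every $P_j$ and $Q_j$ has column rank $r$, formula (6) gives $pr(r-1)$, and likewise $nr(r-1)$ and $mr(r-1)$ in the other modes. Theorem 4 therefore contains Theorem 7 of the source. It also shows that these values are attained exactly when at least one of the two matrices in each slice has column rank $r$.

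## 5 ONE-TERM REPRESENTATIONS ARE GLOBALLY UNIQUE

For $r=1$ the tensor is its own component, so Theorem 2 applies directly to the data.

**Theorem 5** (Anonymous, 2027, Theorem 9). *Let $X$ have no zero entry. It factors as $X_{ijk}=a_{ik}b_{ij}c_{jk}$ exactly when*

$$X_{ijk}X_{i11}X_{11k}X_{1j1}=X_{ij1}X_{i1k}X_{1jk}X_{111}\qquad\text{for all } i,j,k. \tag{7}$$

*The factorization is then globally essentially unique, with normal form*

$$a_{ik}=\frac{X_{i1k}X_{111}}{X_{i11}X_{11k}},\qquad b_{ij}=\frac{X_{ij1}}{X_{1j1}},\qquad c_{jk}=X_{1jk}. \tag{8}$$

*Proof sketch.* The formulas (8) are the three substitutions used for Theorem 2, and (7) says that their product is $X$. Appendix D records the deduction. □

## 6 RELATED WORK

**BM decompositions.** The product is due to Mesner & Bhattacharya (1990). Gnang & Filmus (2020) study the associated rank, and Tian et al. (2025) discuss diagonal scaling ambiguity. The closest work is the source paper, to which we owe Theorems 2, 3 and 5, the anchors (3), the family (5), and all of Theorem 4 except the rank-deficient dimension count. Its Appendix D already evaluates normalized factors on three faces, after establishing uniqueness through the functional equation. Here that evaluation proves uniqueness itself. Its Appendix E normalizes along a spanning forest, which treats scaling orbits but does not give Theorem 2(a).

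**Pairwise models and normal forms.** For positive entries, one BM term is the contingency-table model with no three-factor interaction, and (7) is its classical cross-product condition (Roy & Kastenbaum, 1956). Evaluation at a reference state is standard for Markov random fields, where it is organized by Möbius inversion (Grimmett, 1973). For a BM term, that route yields seven interaction factors, which must still be regrouped into three and related to the scaling group. Additive analogues of (2) are the reparameterizations of pairwise energies introduced by Shlezinger and reviewed by Werner (2007). Obtaining a normal form from an equivariant map into the acting group is the moving-frame idea of Fels & Olver (1998). Our map $\alpha$ is an elementary instance.

**Matrix factorization ambiguities.** Removing column scalings by an affine normalization is familiar from stochastic factorizations (Mond et al., 2003). The count $r^2-r$ appears in the rigidity theory of nonnegative factorizations (Krone & Kubjas, 2021). Fibers of matrix multiplication, including rank-deficient ones, are studied by Trager et al. (2020). Appendix C applies a standard orbit–stabilizer count of this kind inside $Z$.

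## 7 DISCUSSION AND CONCLUSION

The original proof of the gauge theorem is already elementary, and the devices used here are classical. The gain is in how much must be verified: one equivariance identity and three substitutions replace four separate computations, and they also prove the rank-one theorem. Normalizing first shortens the ambiguity theorem in the same way. The source uses a shear for nonuniqueness and a residual-gauge calculation for the full-rank dimension, whereas the single count (6) covers both.

## REPRODUCIBILITY STATEMENT

Appendices A–D prove all four theorems in full. No step relies on machine computation.

## ETHICS STATEMENT

This work is purely mathematical and uses no data.

## A THE GAUGE GROUP AND THE NORMAL FORM

*Proof of Theorem 2.* Scalings act on each term independently, so consider one term first. Write $\theta=(a,b,c)$ and $T_{ijk}=a_{ik}b_{ij}c_{jk}$. The parameters of (2) cancel in $T$. Since $(s,q,u)$ and $(s/s_1,\,q/s_1,\,s_1u)$ act identically, every scaling comes from the group

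$$H=\{(s,q,u):s_1=1\}\cong(\mathbb F^\times)^{m+p+n-1},$$

with entrywise multiplication. Define

$$\alpha(\theta)=\big((a_{i1}/a_{11})_i,\ (b_{1j})_j,\ (a_{1k})_k\big)\in H,$$

so that $\theta$ is normalized exactly when $\alpha(\theta)=1$. An element $h=(s,q,u)\in H$ multiplies these three lists by $s$, $q$ and $u$. That is,

$$\alpha(h\theta)=h\,\alpha(\theta). \tag{9}$$

Hence $h\theta=\theta$ only for $h=1$, and $h\theta$ is normalized exactly for $h=\alpha(\theta)^{-1}$. This proves (c).

For a normalized triple, setting $i=1$, then $k=1$, then $j=1$ in $T_{ijk}$ gives

$$c_{jk}=T_{1jk},\qquad b_{ij}=\frac{T_{ij1}}{c_{j1}},\qquad a_{ik}=\frac{T_{i1k}}{b_{i1}c_{1k}}. \tag{10}$$

Two triples with the same $T$ therefore scale to the same normalized triple, and so to each other. This proves (a).

For $r$ terms, the scalings form the freely acting group $H^r$. Conjugation by a label permutation permutes its $r$ factors. No nontrivial permutation is a scaling, because it changes the ordered components of the triple $A_{itk}=t$, $B_{ijt}=C_{tjk}=1$. Thus $\mathscr G_r=H^r\rtimes S_r$, which is (b). Finally, $g=\dim H^r$, and (3) fixes $m+n-1+p$ of the $mn+mp+pn$ entries of each term. This proves (d). □

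## B LOCAL IDENTIFIABILITY

We use the constant-rank theorem (Lee, 2013, Theorem 4.12). If a smooth map on an $N$-dimensional manifold has constant rank $\ell$ near a point, then in suitable local coordinates on its domain and target it is

$$(x_1,\dots,x_N)\mapsto(x_1,\dots,x_\ell,0,\dots,0).$$

Its local fiber thus has dimension $N-\ell$, and its local image has dimension $\ell$. Over $\mathbb C$ all maps below are holomorphic, so we apply the theorem to the underlying real maps and halve ranks and dimensions.

*Proof of Theorem 3.* Apply $\alpha$ termwise. By (9), the map $(h,w)\mapsto hw$ is a diffeomorphism $H^r\times Z\to\Theta_r$, with inverse $\theta\mapsto(\alpha(\theta),\alpha(\theta)^{-1}\theta)$. In these coordinates $\Phi_r$ is $(h,w)\mapsto F(w)$. The kernel of its derivative is therefore the direct sum of the gauge tangent space and $\ker DF(z)$. This proves the stated equivalence.

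Next, $\theta$ is locally essentially unique exactly when $z$ is isolated in its fiber under $F$. Indeed, if an open set $V\subset Z$ isolates $z$, then $\mathscr G_rV$ is a neighborhood as in Definition 1. Conversely, such a neighborhood meets the fiber of $F$ only in the finite set of label permutations of $z$.

If $F$ has constant rank $\ell$ near $z$, its local fiber has dimension $d-\ell$, so $z$ is isolated exactly when $\ell=d$. Rank $d$ at $z$ implies rank $d$ nearby, so this proves both remaining assertions. □

## C THE DIMENSION OF THE MIXING FAMILY

*Proof of Theorem 4.* The scaling

$$s_{it}=\frac{A_{111}}{A_{i11}\rho_{it}},\qquad q_{jt}=\frac1{(P_j)_{1t}},\qquad u_{kt}=\frac1{A_{11k}\sigma_{kt}}$$

normalizes $\theta$ and makes all its templates equal. The new triple satisfies (4) with $\rho=\sigma=1$. Its matrices are $LP_jD_j$ and $RQ_jD_j^{-1}$, where

$$L=\operatorname{diag}(A_{i11}/A_{111})_i,\qquad R=\operatorname{diag}(A_{11k})_k,\qquad D_j=\operatorname{diag}(q_{jt})_t.$$

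Ranks are unchanged, and mixing by $S_j$ becomes mixing by $D_j^{-1}S_jD_j$. We may therefore assume that $\theta=z$ is normalized and $\rho=\sigma=1$. The first row of every $P_j$ is then $\mathbf 1^\top$.

A member of (5) is now normalized exactly when every $S_j$ lies in the group

$$K=\{S\in GL_r(\mathbb F):\mathbf 1^\top S=\mathbf 1^\top\},\qquad \dim K=r(r-1).$$

For $S_j$ near the identity, dividing each column by its sum puts $S_j$ in $K$ and changes the member only by a scaling in the parameters $q_{jt}$. The normal forms of the family are thus the local orbit of $z$ under the linear action (5) of $K^p$.

An invertible matrix $I+N$ fixes $(P_j,Q_j)$ exactly when $P_jN=0$ and $Q_jN^\top=0$. The first equation already implies $\mathbf 1^\top N=0$, so $I+N\in K$. Together, the equations say that the columns of $N$ lie in $\ker P_j$ and its rows lie in $\ker Q_j$. The stabilizer in $K$ therefore has dimension

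$$(r-\operatorname{rank}P_j)(r-\operatorname{rank}Q_j).$$

The orbit map has constant rank, since group translations carry its derivative at the identity to its derivative at any other point. Its fiber through the identity is the stabilizer. By the constant-rank theorem, the local orbit is a manifold of the dimension $\delta$ in (6).

Both $P_j$ and $Q_j$ are nonzero, so each summand of (6) is at least $r(r-1)-(r-1)^2=r-1>0$. Hence $z$ is not isolated in its fiber, and by Appendix B it is not locally essentially unique.

Positivity is an open condition, so real members close to a positive triple are positive. Finally, permuting the three tensor indices permutes the roles of $A,B,C$, and it preserves scaling equivalence by Theorem 2(a). The slices are indexed by $k$ in mode $B$ and by $i$ in mode $C$, which gives $n$ and $m$ summands respectively. □

## D ONE-TERM RECOVERY

*Proof of Theorem 5.* Since $X$ has no zero entry, every one-term factorization lies in $\Theta_1$, and Theorem 2(a) gives global essential uniqueness. Equation (10) with $T=X$ gives the normal form (8). A factorization therefore exists exactly when the three arrays in (8) multiply to $X$. Clearing denominators in that equality gives (7). □
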